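# A POTENTIAL-THEORETIC CRITERION FOR BOUNDED LAGRANGE MULTIPLIERS IN SEMILINEAR ELLIPTIC CONTROL WITH AFFINE CONTROL-STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed control of a monotone semilinear elliptic equation is studied under finitely many affine control-state constraints. The constraints satisfy a consistency assumption that does not involve the equation, and their upper and lower bounds may touch. For a feasible control at which all constraints are inactive on a part of the control region of positive measure, we characterize when bounded Lagrange multipliers exist for every objective that the control locally minimizes. The criterion concerns potentials of measures on the contact set. If it fails, then some quadratic objective does not even admit integrable multipliers. For controls without such an inactive set, the criterion remains sufficient under a linearized Slater condition.

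**Key words.** Optimal control, semilinear elliptic equation, mixed control-state constraint, Lagrange multiplier, constraint qualification, capacity, unique continuation.

**AMS subject classifications.** 49K20, 31B15, 35J61, 90C48

## 1. Introduction

We study the problem

$$\min J(y,u):=\int_\Omega\psi(x,y,u)\,dx+\int_\Gamma\varphi(x,y)\,ds \tag{1.1}$$

for controls $u\in L^\infty(\Omega)$, with the state equation

$$Ay+d(x,y)=\beta u\ \text{ in }\Omega,\qquad \partial_\nu y+b(x,y)=0\ \text{ on }\Gamma, \tag{1.2}$$

and the constraints

$$s_iu(x)\le c_i(x)+\gamma_i(x)y(x)\quad\text{a.e. in }\Omega,\qquad i=1,\dots,n, \tag{1.3}$$

where $s_i\in\{-1,1\}$. This form includes two-sided control bounds combined with two-sided Lavrentiev constraints. The model case is the bottleneck system

$$0\le u\le c+\gamma y,\qquad u\le e,\qquad\text{with }\beta,\gamma,c,e\ge0. \tag{1.4}$$

General optimization theory places the multipliers of such constraints in $L^\infty(\Omega)^*$, whereas second-order and numerical analysis are much easier if they are functions. Function-valued multipliers were obtained for parabolic problems in [1], [3] and for linear-quadratic problems in [20]. For (1.1), (1.2), (1.4), Rösch and Tröltzsch [18, Theorem 6.4] found multipliers in $L^\infty(\Omega)$, provided that the zero control satisfies the linearized upper bounds strictly.

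In [19], the same authors used the Yosida–Hewitt decomposition to treat nonlinear constraints. Besides a linearized Slater condition, they require a condition on the almost active sets. For (1.3), it means that the upper and lower bounds for $u$ stay uniformly apart at the optimal state. The hypothesis of [18] also implies this separation, and conditions of the same kind occur in the parabolic results [7], [14]. Lipschitz continuity of multipliers is studied in [17]. For ordinary differential equations, nonregular mixed constraints are known to produce measures or charges [9], and sufficient conditions that exclude them are given in [2].

Here we determine how much contact between the bounds can be tolerated. Where the bounds touch, (1.3) contains a hidden active state constraint. We call the set of these points the *contact set* and introduce a condition (C) on the potentials of the measures it carries. Let $I$ be the set where $\beta\ne0$ and no constraint is active. Under the assumptions (A1)–(A3) below, we prove the following.

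- A local solution satisfying (C) has bounded multipliers if $|I|>0$. No Slater condition is needed in this case. If $|I|=0$, then (C) together with a linearized Slater condition suffices (Theorem 5.1). This contains the theorem of [18].
- For feasible controls with $|I|>0$, (C) is the weakest possible constraint qualification in the sense of Gould and Tolle [12]. If it fails, the control is a strict local minimizer of some $\frac12\|u-u_d\|_{L^2}^2$, $u_d\in L^\infty(\Omega)$, for which no multipliers exist in $L^1(\Omega)$ (Theorem 6.3).

If $|\beta|$ is bounded away from zero on $\{\beta\neq0\}$, then (C) has a simple form. The contact set must have capacity zero, and arbitrarily near each contact point the control must have room to push the state away from the hidden bound. In three dimensions, for example, contact along a segment can be harmless, while contact along a surface violates (C). In contrast to [19], we treat only affine constraints and distributed elliptic control.

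Two ideas in the existence proof have precedents. Normality is derived from unique continuation, as was done for multistate and nonmonotone equations by Bonnans and Casas [4] and, with an inactive set of positive measure, by Vexler [22]. That an unbounded adjoint state drives the control to a bound was used for pure state constraints by Casas, Mateos and Vexler [6]. To our knowledge, the criterion (C) and its necessity are new.

**Assumptions.**

(A1) $\Omega\subset\mathbb R^N$, $N\ge2$, is a bounded connected Lipschitz domain with boundary $\Gamma$. We have $Ay=-\operatorname{div}(\alpha\nabla y)+\alpha_0y$, where the matrix $\alpha$ is symmetric, Lipschitz and uniformly elliptic, and $0\le\alpha_0\in L^\infty(\Omega)$, $\alpha_0\not\equiv0$. The symbol $\partial_\nu$ denotes the conormal derivative.

(A2) The functions $\psi,\varphi,d,b$ are measurable in $x$ and differentiable in the other variables. They and their first derivatives are bounded and Lipschitz on bounded sets of these variables, uniformly in $x$. Moreover, $d_y\ge0$ and $b_y\ge0$.

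(A3) The functions $\beta,c_i,\gamma_i$ belong to $L^\infty(\Omega)$ and may change sign. There are $y_0\in C(\bar\Omega)$, $u_0\in L^\infty(\Omega)$ and $\varepsilon_0>0$ with

$$s_iu_0+\varepsilon_0|\gamma_i|\le c_i+\gamma_iy_0\quad\text{a.e.},\qquad i=1,\dots,n.$$

The pair $(y_0,u_0)$ need not solve (1.2). If all $\gamma_i\ge0$, as in (1.4), then (A3) holds as soon as a feasible control exists: add the constant $1$ to its state.

## 2. Linearization and Green potentials

Equation (1.2) has a unique solution $y=G(u)\in H^1(\Omega)\cap C(\bar\Omega)$. On $L^\infty(\Omega)$, the mapping $G$ is continuously Fréchet differentiable and bounded on bounded sets; see [18, Theorem 3.1] and [21, Chapter 4]. Monotonicity gives $\|G(u)-G(v)\|_{H^1}\le C\|u-v\|_{L^2}$. Local solutions are understood in the sense of $L^\infty(\Omega)$.

Throughout, $\bar u$ is a feasible control, $\bar y=G(\bar u)$, and

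$$w_i=c_i+\gamma_i\bar y-s_i\bar u\ge0$$

are the slacks. The linearized equation has the symmetric coercive form

$$\mathcal B(v,\phi)=\int_\Omega\big(\alpha\nabla v\cdot\nabla\phi+(\alpha_0+d_y(x,\bar y))v\phi\big)\,dx+\int_\Gamma b_y(x,\bar y)v\phi\,ds.$$

Measures are finite signed Radon measures on $\bar\Omega$, with total variation norm $\|m\|$. A function $f$ is identified with $f\,dx$, and $(\cdot,\cdot)$ is the integral pairing over $\Omega$. We put $\rho=dx+ds$ and

$$k(x,\xi)=\begin{cases}|x-\xi|^{2-N},&N\ge3,\\ \log\big(2\operatorname{diam}\Omega/|x-\xi|\big),&N=2,\end{cases}\qquad Um(x)=\int k(x,\xi)\,dm(\xi).$$

Since $\rho(B_r)\le Cr^{N-1}$ for all balls of radius $r$, the potential $U\rho$ is bounded. Hence $U|m|\in L^1(\rho)$ for every measure $m$.

**LEMMA 2.1.** *The form $\mathcal B$ has a symmetric Green function $g$ that is continuous on $\bar\Omega\times\bar\Omega$ off the diagonal and satisfies*

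$$C^{-1}k\le g\le Ck. \tag{2.1}$$

*Proof.* By [10, Theorems 1.1 and 1.2], the heat kernel of a real self-adjoint Robin problem with bounded coefficients on a bounded connected Lipschitz domain is Hölder continuous up to the boundary. For $0<t\le1$, it has upper and lower bounds of the form $Ct^{-N/2}\exp(-C'|x-\xi|^2/t)$. For $t\ge1$, it decays exponentially and uniformly, by coercivity and the semigroup property. Integration over $t\in(0,\infty)$ gives the assertion. □

We write $\mathcal Gm=\int g(\cdot,\xi)\,dm(\xi)$. Suppose that integration against $m$ extends from $H^1(\Omega)\cap C(\bar\Omega)$ to a bounded functional on $H^1(\Omega)$. Then $\mathcal Gm$ equals the variational solution with datum $m$ almost everywhere, as one sees by testing with $\mathcal G\phi$, $\phi\in L^\infty(\Omega)$. For bounded $z$, the potential $\mathcal G(z\rho)$ is continuous on $\bar\Omega$.

In particular, $G'(\bar u)h=\mathcal G(\beta h)$. The derivative of $u\mapsto J(G(u),u)$ at $\bar u$ is $h\mapsto(a,h)$, where

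$$a=\psi_u+\beta\hat p\in L^\infty(\Omega),\qquad \hat p=\mathcal G(\psi_y\,dx+\varphi_y\,ds),$$

with all derivatives evaluated at $(\bar y,\bar u)$.

**DEFINITION 2.2.** Functions $\mu_1,\dots,\mu_n\in L^1(\Omega)$ are *Lagrange multipliers* at $\bar u$ if, almost everywhere,

$$\mu_i\ge0,\qquad \mu_iw_i=0, \tag{2.2}$$

$$a+\sum_is_i\mu_i=\beta\,\mathcal G\Big(\sum_i\gamma_i\mu_i\Big). \tag{2.3}$$

For measurable $W\subset\Omega$, let $\omega(W)=\sup_{\bar\Omega}U1_W$. Then $\omega(W)\to0$ as $|W|\to0$. The following estimates are versions of the classical 3G inequality.

**LEMMA 2.3.** *For all measures $\sigma\ge0$ and all $\epsilon>0$, we have on $\bar\Omega$*

$$U\big((U\sigma)\rho\big)\le\epsilon\,U\sigma+C_\epsilon\|\sigma\|, \tag{2.4}$$

$$U(1_WU\sigma)\le C\,\omega(W)\,U\sigma. \tag{2.5}$$

*Proof.* One of the distances $|x-\xi|$, $|\xi-x'|$ is at least $|x-x'|/2$. Therefore

$$k(x,\xi)k(\xi,x')\le Ck(x,x')\big(k(x,\xi)+k(\xi,x')\big).$$

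Integration over $\xi\in W$ and against $d\sigma(x')$ gives (2.5).

For (2.4), use the same inequality for $\xi\in B_\delta(x)\cup B_\delta(x')$. The $\rho$-integral of $k(x,\cdot)$ over a ball of radius $\delta$ tends to zero with $\delta$, uniformly in $x$ and in the center. For small $\delta$, the two balls thus contribute at most $\epsilon k(x,x')$. Outside them, $k(x,\xi)k(\xi,x')$ is bounded in terms of $\delta$. □

We use the following unique continuation theorem. *If $D\subset\Omega$ is a domain, $V\in L^\infty(D)$, and a solution $q\in H^1_{\rm loc}(D)$ of $Aq+Vq=0$ vanishes on a set of positive measure, then $q=0$.* It combines the argument of [8] with strong unique continuation for Lipschitz coefficients [13]. See also [15] for $N\ge3$; the planar case follows by adding a dummy variable.

**LEMMA 2.4.** *Let $q=\mathcal Gm$, and let $m=f\,dx$ on a domain $D\subset\Omega$, with $|f|\le C|q|$ a.e. in $D$. If $q$ vanishes on a subset of $D$ of positive measure, then $q=f=0$ a.e. in $D$.*

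*Proof.* The potential of a measure is locally bounded away from its support. By (2.1) and Young's inequality, $f\in L^r_{\rm loc}(D)$ with $1\le r\le N$ therefore implies $q,f\in L^{\tilde r}_{\rm loc}(D)$, where $1/\tilde r=1/r-1/N$. After $N$ steps, $f$ is locally bounded.

Let $D'\Subset D''\Subset D$. The function $\mathcal G(1_{D''}f)$ is a variational solution. Approximate the remaining part of $m$ weakly$^*$ by bounded densities that vanish on a fixed neighborhood of $\overline{D'}$. Near $\overline{D'}$, their Green potentials solve the homogeneous equation and converge pointwise and boundedly. Caccioppoli's inequality bounds them in $H^1(D')$.

Thus $q\in H^1_{\rm loc}(D)$ and $Aq+d_y(\cdot,\bar y)q=f$ in $D$. Since $f$ is a bounded multiple of $q$, unique continuation applies. □

## 3. The contact sets

We call $(i,j)$ an *opposite pair* if $s_i=1$ and $s_j=-1$, and we put

$$w_{ij}=w_i+w_j,\qquad\gamma_{ij}=\gamma_i+\gamma_j.$$

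For measurable $E\subset\Omega$, let $\operatorname{supp}E$ be the compact set of all $x\in\bar\Omega$ with $|E\cap B_r(x)|>0$ for every $r>0$. It contains almost every point of $E$.

**DEFINITION 3.1.** For $t>0$, let

$$E_\pm(t)=\{x\in\Omega:\ w_{ij}(x)<\pm t\gamma_{ij}(x)\text{ for some opposite pair}\}.$$

The *contact sets* are $P_\pm=\bigcap_{t>0}\operatorname{supp}E_\pm(t)$ and $P=P_+\cup P_-$.

On $E_+(t)$, lowering the state by $t$ leaves no admissible control value. Thus $P_+$ is the active set of a hidden lower state bound, and $P_-$ is that of a hidden upper one. Uniformly separated bounds give $P=\emptyset$.

A function $\zeta\in C(\bar\Omega)$ is called *compatible* if $w_{ij}+\gamma_{ij}\zeta\ge0$ a.e. for all opposite pairs. For example, $G(u)-\bar y$ is compatible for every feasible $u$. Put $\zeta_0=y_0-\bar y$.

**LEMMA 3.2.**

(a) *If $\zeta$ is compatible, then $\pm\zeta\ge0$ on $P_\pm$.*

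(b) *We have $\pm\zeta_0\ge\varepsilon_0$ on $P_\pm$. In particular, $P_+\cap P_-=\emptyset$.*

(c) *If $\zeta\in C(\bar\Omega)$ and $\pm\zeta>0$ on $P_\pm$, then $t\zeta$ is compatible for small $t>0$.*

(d) *If $\mu$ satisfies (2.2), then $|\sum_i\gamma_i\mu_i|\le C|\sum_is_i\mu_i|$ a.e. in $\Omega\setminus P$, with $C=\max_i\|\gamma_i\|_\infty$.*

*Proof.* (a) Suppose that $\zeta<-t<0$ near a point of $P_+$. This neighborhood meets $E_+(t)$ in a set of positive measure, on which $w_{ij}+\gamma_{ij}\zeta<0$ for some pair. The argument for $P_-$ is symmetric.

(b) Adding two of the inequalities in (A3) gives

$$w_{ij}+\gamma_{ij}\zeta_0\ge\varepsilon_0(|\gamma_i|+|\gamma_j|). \tag{3.1}$$

Hence $\zeta_0-\varepsilon_0$ and $\zeta_0+\varepsilon_0$ are compatible, and (a) applies.

(c) The compact set $\{\zeta\le0\}$ misses $P_+$. Since the sets $\operatorname{supp}E_+(t)$ are nested, it misses $\operatorname{supp}E_+(t_0)$ for some $t_0>0$. Almost everywhere on $\{\zeta\le0\}$ we then have $w_{ij}\ge\max(0,t_0\gamma_{ij})$. So $w_{ij}+t\gamma_{ij}\zeta\ge0$ there if $t\|\zeta\|_\infty\le t_0$. The set $\{\zeta\ge0\}$ is treated in the same way.

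(d) The set $\{w_{ij}=0,\ \gamma_{ij}\ne0\}$ lies in $P$ up to a null set. At almost every $x\notin P$, an active opposite pair therefore has $\gamma_{ij}=0$, and (3.1) gives $\gamma_i=\gamma_j=0$. So either all constraints active at $x$ have $\gamma_i(x)=0$, or they all have the same sign $s_i$. The estimate holds in both cases. □

The sets on which the control has room to raise or to lower the state are

$$I_\pm=\{x\in\Omega:\ \beta(x)\ne0,\ \ w_i(x)>0\text{ for all }i\text{ with }\pm s_i\beta(x)>0\}.$$

Their intersection is the inactive set $I$.

**DEFINITION 3.3.** The control $\bar u$ satisfies the *contact condition* if, for each of the two signs,

$$\text{no nonzero measure }\sigma\ge0\text{ carried by }P_\pm\text{ has }\ \beta\,U\sigma\in L^\infty(I_\pm). \tag{C}$$

The condition holds trivially if $P=\emptyset$. Recall that a compact set has Newtonian capacity zero (logarithmic capacity if $N=2$) exactly when it carries no nonzero measure $\sigma\ge0$ with bounded potential. Compact sets of finite $\mathcal H^{N-2}$-measure have this property.

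**LEMMA 3.4.** *Let $|\beta|\ge\beta_0>0$ a.e. on $\{\beta\ne0\}$. Then (C) is equivalent to*

$$\operatorname{cap}P=0,\qquad P_+\subset\operatorname{supp}I_+,\qquad P_-\subset\operatorname{supp}I_-. \tag{3.2}$$

*Proof.* If $\operatorname{cap}P>0$, one of the sets $P_\pm$ carries a nonzero measure $\sigma\ge0$ with bounded potential, and (C) fails. A Dirac measure at a point of $P_\pm\setminus\operatorname{supp}I_\pm$ also violates (C).

Conversely, assume (3.2). Let $\sigma\ge0$ be carried by $P_+$, with $U\sigma\le M$ a.e. on $I_+$. Lower semicontinuity gives $U\sigma\le M$ on $\operatorname{supp}I_+$, hence on $P_+$. If $x'\in P_+$ is nearest to a given $x$, then $|x'-\xi|\le2|x-\xi|$ for all $\xi\in P_+$. Therefore $U\sigma(x)\le CU\sigma(x')\le CM$, and $\sigma=0$. The same argument applies to $P_-$. □

## 4. A multiplier rule with measures

In this section, $\bar u$ is a local solution and (C) is not assumed. We keep all pointwise constraints in the closed convex set

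$$\mathcal K=\{(\zeta,h)\in C(\bar\Omega)\times L^\infty(\Omega):\ s_ih\le w_i+\gamma_i\zeta\ \text{ for all }i\}$$

and dualize only the state equation. This avoids the space $L^\infty(\Omega)^*$. By the *linearized Slater condition* we mean that there are $h\in L^\infty(\Omega)$ and $\varepsilon>0$ with

$$s_ih+\varepsilon|\gamma_i|\le w_i+\gamma_i\,\mathcal G(\beta h),\qquad i=1,\dots,n. \tag{4.1}$$

It requires no margin in the pure control constraints.

**LEMMA 4.1.** *There are $\lambda_0\in\{0,1\}$ and a measure $m$, not both zero, such that $\eta:=\beta\,\mathcal Gm-\lambda_0a$ satisfies*

$$\int\zeta\,dm\ge(\eta,h)\qquad\text{for all }(\zeta,h)\in\mathcal K. \tag{4.2}$$

*Under (4.1), one can take $\lambda_0=1$.*

*Proof.* The origin locally minimizes $J(G(\bar u+h),\bar u+h)$ over $(\zeta,h)\in\mathcal K$, subject to the equation $\bar y+\zeta-G(\bar u+h)=0$ in $C(\bar\Omega)$. The derivative of this equation maps $\mathcal K$ onto the convex set

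$$\mathcal R=\{\zeta-\mathcal G(\beta h):(\zeta,h)\in\mathcal K\}.$$

By (A3), $(\zeta_0+v,u_0-\bar u)\in\mathcal K$ for all continuous $v$ with $\|v\|_\infty\le\varepsilon_0$. Hence $\mathcal R$ has interior points.

If $0\in\operatorname{int}\mathcal R$, which is the case under (4.1), then the regularity condition of Zowe and Kurcyusz holds. Their multiplier theorem [24] gives $m\in C(\bar\Omega)^*$ with

$$\lambda_0(a,h)+\int\big(\zeta-\mathcal G(\beta h)\big)\,dm\ge0\quad\text{on }\mathcal K$$

and $\lambda_0=1$. Otherwise, separating $0$ from $\operatorname{int}\mathcal R$ gives this inequality with $\lambda_0=0$ and $m\neq0$. Fubini's theorem yields (4.2). □

The next lemma is an elliptic counterpart of the multiplier rules with measures in [9].

**LEMMA 4.2.** *There are $\mu_i\in L^1(\Omega)$ satisfying (2.2) and measures $\sigma_\pm\ge0$ carried by $P_\pm$ such that*

$$m=\sum_i\gamma_i\mu_i+\sigma_+-\sigma_-,\qquad\sum_is_i\mu_i=\eta,\qquad\sum_i\mu_i=|\eta|. \tag{4.3}$$

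*Proof.* We may append the inactive constraints $\pm u\le\|\bar u\|_\infty+\|u_0\|_\infty+1$. This preserves (A3), (4.2) and $P_\pm$. Both signs then occur among the $s_i$.

*(i) Elimination of $h$.* Define $R_\pm(\zeta)=\min\{w_i+\gamma_i\zeta:s_i=\pm1\}$ pointwise. For compatible $\zeta$ we have $-R_-(\zeta)\le R_+(\zeta)$. In (4.2) we may therefore take $h=R_+(\zeta)$ on $\{\eta\ge0\}$ and $h=-R_-(\zeta)$ elsewhere. This gives

$$\int\zeta\,dm\ge(\eta^+,R_+(\zeta))+(\eta^-,R_-(\zeta)). \tag{4.4}$$

The choice $\zeta=0$ shows that $\eta^\pm R_\pm(0)=0$ a.e. Consequently, the set

$$M=\Big\{\mu\in L^1(\Omega)^n:\ \text{(2.2) holds},\ \sum_{s_i=1}\mu_i=\eta^+,\ \sum_{s_i=-1}\mu_i=\eta^-\Big\}$$

is nonempty. It is convex, closed and dominated by $|\eta|$, hence weakly compact.

*(ii) Differentiation.* Let $\pm\zeta>0$ on $P_\pm$. By Lemma 3.2(c), we can insert $t\zeta$ in (4.4) for small $t>0$. Where $\eta^\pm>0$, the quotients $R_\pm(t\zeta)/t$ are uniformly bounded and tend to $\min\{\gamma_i\zeta:s_i=\pm1,\ w_i=0\}$ as $t\downarrow0$. Dominated convergence and a measurable choice of the minimizing index give

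$$\int\zeta\,dm\ge\min_{\mu\in M}\Big(\zeta,\sum_i\gamma_i\mu_i\Big). \tag{4.5}$$

Adding $\delta\zeta_0$ and letting $\delta\downarrow0$ extends (4.5) to all continuous $\zeta$ with $\pm\zeta\ge0$ on $P_\pm$.

*(iii) Separation.* The measures $\sum_i\gamma_i\mu_i$, $\mu\in M$, form a convex weakly$^*$ compact set. The measures $\sigma_+-\sigma_-$ form a weakly$^*$ closed convex cone, because $P_+$ and $P_-$ are disjoint and compact. If $m$ were outside the sum of these two sets, some $\zeta\in C(\bar\Omega)$ would separate it strictly from the sum. This $\zeta$ would satisfy $\pm\zeta\ge0$ on $P_\pm$ and violate (4.5). □

## 5. Existence of bounded multipliers

**THEOREM 5.1.** *Assume (A1)–(A3). Let $\bar u$ be a local solution of (1.1)–(1.3) that satisfies (C) and at least one of the following conditions:*

(a) $|I|>0$;

(b) *$\gamma_i\ge0$ for all $i$, and $|I_+|>0$;*

(c) *the linearized Slater condition (4.1).*

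*Then there are $\mu_1,\dots,\mu_n\in L^\infty(\Omega)$ and $p\in H^1(\Omega)\cap C(\bar\Omega)$ such that*

$$\begin{aligned}Ap+d_y(x,\bar y)p&=\psi_y(x,\bar y,\bar u)-\sum_i\gamma_i\mu_i&&\text{in }\Omega,\\ \partial_\nu p+b_y(x,\bar y)p&=\varphi_y(x,\bar y)&&\text{on }\Gamma,\end{aligned} \tag{5.1}$$

*and, almost everywhere in $\Omega$,*

$$\psi_u(x,\bar y,\bar u)+\beta p+\sum_is_i\mu_i=0,\qquad\mu_i\ge0,\qquad\mu_i\,(s_i\bar u-c_i-\gamma_i\bar y)=0. \tag{5.2}$$

*Proof.* Take $\lambda_0,m,\mu,\sigma_\pm$ from Section 4, with $\lambda_0=1$ in case (c). Put

$$f=\sum_i\gamma_i\mu_i,\qquad\sigma=\sigma_++\sigma_-,\qquad q=\mathcal Gm.$$

*(i) The potential of $f$ is of lower order.* By (4.3) and (2.1),

$$|f|\le C|\eta|\le C(1+U|f|+U\sigma).$$

Apply $U$ and use (2.4) to obtain $U|f|\le C\epsilon(U|f|+U\sigma)+C_\epsilon$. Since $U|f|$ is finite a.e., it can be absorbed on the left. Thus, for every $\epsilon>0$,

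$$U|f|\le\epsilon\,U\sigma+C_\epsilon\quad\text{a.e.} \tag{5.3}$$

*(ii) The measures $\sigma_\pm$ vanish.* With $\epsilon$ small, (2.1) and (5.3) give

$$q\ge C^{-1}U\sigma_+-C(1+U\sigma_-)\quad\text{a.e.}$$

On $I_+$, all $\mu_i$ with $s_i\beta>0$ vanish. Hence $\beta\eta\le0$ there, which implies $|\beta|q\le|a|$. It follows that

$$|\beta|\,U\sigma_+\le C(1+U\sigma_-)\quad\text{a.e. on }I_+.$$

The function $U\sigma_-$ is bounded in a neighborhood of $P_+$, and $U\sigma_+$ is bounded outside this neighborhood. So $\beta U\sigma_+\in L^\infty(I_+)$, and (C) gives $\sigma_+=0$. The same argument with $-q$ and $I_-$ gives $\sigma_-=0$.

*(iii) Boundedness.* Now (5.3) shows that $q=\mathcal Gf$ is bounded. So is $\eta$, and $0\le\mu_i\le|\eta|$.

*(iv) Normality.* Suppose that $\lambda_0=0$. Then $f\ne0$, $\eta=\beta q$ and $|f|\le C|q|$.

In case (a), $\eta=0$ on $I$, so $q=0$ on $I$. Lemma 2.4 with $D=\Omega$ gives the contradiction $f=0$. In case (b), $f\ge0$, so $q>0$ by (2.1). This contradicts $\beta\eta\le0$ on $I_+$.

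Hence $\lambda_0=1$, and (4.3) yields (2.3). The function $p=\hat p-\mathcal Gf$ satisfies (5.1) and (5.2). □

## 6. Necessity of the contact condition

We first turn a measure on the contact set into an objective that is minimized by $\bar u$. The associated adjoint state may be unbounded, so the nonlinear remainder needs some care.

**LEMMA 6.1.** *There is $\delta_0>0$ with the following property. Let $W\subset\{\beta\ne0\}\setminus I_+$ be measurable with $\omega(W)\le\delta_0$, and let $\sigma$ be a probability measure on $P_+$ with $\beta U\sigma\in L^\infty(\Omega\setminus W)$. Then there is $f_0\in L^1(\Omega)$, vanishing outside $W$, such that $q_0=\mathcal G(\sigma+f_0)$ satisfies*

$$\tfrac12\mathcal G\sigma\le q_0\le\tfrac32\mathcal G\sigma\quad\text{a.e.} \tag{6.1}$$

*The function $a_\sigma=1_{\Omega\setminus W}\,\beta q_0$ is bounded. For each $R>0$ there is $\kappa>0$ such that*

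$$(a_\sigma,u-\bar u)\ge-\kappa\|u-\bar u\|_{L^2}^2 \tag{6.2}$$

*for all feasible $u$ with $\|u-\bar u\|_\infty\le R$.*

*Proof.* *(i) Construction of $q_0$.* For $x\in W$, let $i(x)$ be the first active index with $s_i\beta(x)>0$, and put $\tilde\gamma(x)=\gamma_{i(x)}(x)$. Consider the equation

$$q_0=\mathcal G\sigma+\mathcal G(1_W|\beta|\tilde\gamma q_0)$$

in the space with norm $\|q/\mathcal G\sigma\|_\infty$. By (2.1) and (2.5), the linear operator on the right has norm at most $1/3$ if $\delta_0$ is small. The Neumann series gives a solution that satisfies (6.1), so $a_\sigma$ is bounded. Set $f_0=1_W|\beta|\tilde\gamma q_0$. By (2.5), the bound $|q_0|\le CU\sigma$ also holds $\rho$-a.e.

*(ii) Expansion.* Let $u$ be as in the statement, $h=u-\bar u$ and $\zeta=G(u)-\bar y$. Constants may now depend on $R$, $W$ and $\sigma$. We have $\|\zeta\|_\infty\le C$ and, on $\bar\Omega$,

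$$\zeta=\mathcal G(\beta h\,dx+z\rho),\qquad|z|\le C\zeta^2, \tag{6.3}$$

where $z$ collects the Taylor remainders of $d$ and $b$. Feasibility gives $\vartheta:=\tilde\gamma\zeta-\operatorname{sgn}(\beta)h\ge0$ on $W$. By Lemma 3.2(a), it also gives $\zeta\ge0$ on $P_+$. Define the finite nonnegative quantities

$$\Theta=\int_W|\beta|q_0\vartheta\,dx,\qquad Q=\int\zeta^2\,U\sigma\,d\rho.$$

Integrating (6.3) against $\sigma+f_0$, we find

$$(a_\sigma,h)=\int\zeta\,d\sigma+\Theta-\int q_0z\,d\rho\ \ge\ \Theta-CQ. \tag{6.4}$$

*(iii) Estimate of the remainder.* Let $\pi$ be the measure $\beta^2h^2\,dx+\zeta^2\rho$. The energy estimate and the trace theorem give $\|\pi\|\le C\|h\|_{L^2}^2$. Since $U\rho$ and $\zeta$ are bounded, the Cauchy–Schwarz inequality in (6.3) gives $\zeta^2\le CU\pi$. By Fubini's theorem and (2.4),

$$Q\le C\int U\big((U\sigma)\rho\big)\,d\pi\le C\epsilon\Big(\int_\Omega\beta^2h^2\,U\sigma\,dx+Q\Big)+C_\epsilon\|h\|_{L^2}^2.$$

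Outside $W$, the function $\beta U\sigma$ is bounded. On $W$, we have $h^2\le C(\vartheta+\zeta^2)$, because $\vartheta$ is nonnegative and bounded. Together with (6.1), this yields

$$\int_\Omega\beta^2h^2\,U\sigma\,dx\le C\big(\|h\|_{L^2}^2+\Theta+Q\big).$$

For small $\epsilon$, we conclude that $Q\le C\epsilon\Theta+C_\epsilon\|h\|_{L^2}^2$, with $C$ independent of $\epsilon$. Inserting this in (6.4) and decreasing $\epsilon$ proves (6.2). □

The second tool is a variant of Kato's inequality for measures, cf. [5]. It concerns measures $\tau$ with compact support in $\Omega$ and

$$|\tau|(B_r)\le Cr^{N-3/2}\quad\text{for all balls }B_r. \tag{6.5}$$

Since $N-3/2>N-2$, the potential $U|\tau|$ is bounded. Moreover, $|\tau|$-almost every point is a Lebesgue point of a given $v\in H^1(\Omega)$, and the Lebesgue values define a bounded linear map $H^1(\Omega)\to L^1(|\tau|)$. See [11, Sections 4.7, 4.8] and [23, Section 4.7]. Integrals against $\tau$ refer to these values.

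**LEMMA 6.2.** *Let $\tau$ be such a measure, and let the measurable set $Z\subset\Omega$ have positive upper Lebesgue density at $|\tau|$-almost every point. If $f\in L^1(\Omega)$ and $\mathcal Gf=\mathcal G\tau$ a.e. on $Z$, then $\|\tau\|\le2\|f\|_{L^1}$.*

*Proof.* Let $T_t$ denote truncation to $[-t,t]$. Put $f_l=T_lf$, $q_l=\mathcal G(f_l-\tau)$ and $q=\mathcal G(f-\tau)$. Then $q_l\in H^1(\Omega)$, $q_l\to q$ in $L^1(\Omega)$, and

$$\mathcal B(q_l,\chi)=(f_l,\chi)-\int\chi\,d\tau\qquad\text{for all }\chi\in H^1(\Omega). \tag{6.6}$$

*(i) Energy near the zero level.* Fix $\epsilon>0$, and set $v_l=T_\epsilon(q_l)/\epsilon$ and $v=T_\epsilon(q)/\epsilon$. Testing with $v_l$ gives

$$\epsilon\,\mathcal B(v_l,v_l)\le\mathcal B(q_l,v_l)\le\|f\|_{L^1}-\int v_l\,d\tau.$$

As $|v_l|\le1$, the sequence is bounded in $H^1(\Omega)$. Hence $v_l\rightharpoonup v$ and $|v_l|\rightharpoonup|v|$ in this space. Since $v=0$ a.e. on $Z$, the density assumption shows that the Lebesgue values of $v$ and $|v|$ vanish $|\tau|$-a.e. Therefore

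$$\limsup_{l\to\infty}\epsilon\,\mathcal B(v_l,v_l)\le\|f\|_{L^1}. \tag{6.7}$$

*(ii) Estimate of $\tau$.* Let $\phi\in C_c^\infty(\Omega)$ with $|\phi|\le1$, and test (6.6) with $\chi_l=\phi(1-|v_l|)$. This function and its gradient vanish a.e. on $\{|q_l|\ge\epsilon\}$, while $q_l=\epsilon v_l$ elsewhere. Thus

$$|\mathcal B(q_l,\chi_l)|=\epsilon|\mathcal B(v_l,\chi_l)|\le\epsilon\,\mathcal B(v_l,v_l)+C_\phi\,\epsilon\|v_l\|_{H^1}.$$

Also, $\int\chi_l\,d\tau\to\int\phi\,d\tau$ and $|(f_l,\chi_l)|\le\|f\|_{L^1}$. By (6.7) and coercivity,

$$\Big|\int\phi\,d\tau\Big|\le2\|f\|_{L^1}+C_\phi\big(\epsilon\|f\|_{L^1}\big)^{1/2}.$$

Let $\epsilon\downarrow0$ and take the supremum over $\phi$. □

We can now prove the main result.

**THEOREM 6.3.** *Assume (A1)–(A3), and let $\bar u$ be feasible for (1.2)–(1.3) with $|I|>0$. The following statements are equivalent.*

(a) *The contact condition (C) holds.*

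(b) *For every objective (1.1) satisfying (A2) for which $\bar u$ is a local solution, there are Lagrange multipliers in $L^\infty(\Omega)$.*

(c) *For every objective $\frac12\|u-u_d\|_{L^2}^2$, $u_d\in L^\infty(\Omega)$, for which $\bar u$ is a strict local solution, there are Lagrange multipliers in $L^1(\Omega)$.*

*If the feasible set is bounded in $L^\infty(\Omega)$, then "a strict local solution" in (c) may be replaced by "the unique global solution". If $|\beta|\ge\beta_0>0$ a.e. on $\{\beta\neq0\}$, then the statements are also equivalent to the capacity condition (3.2).*

*Proof.* Theorem 5.1 gives (a) ⇒ (b), and (b) ⇒ (c) is clear. The last sentence is Lemma 3.4. Assume now that (c) holds and (C) fails.

*(i) Reductions.* Let $a_\sigma$ and $\kappa$ be as in Lemma 6.1, and put $u_d=\bar u-a_\sigma/(4\kappa)$. By (6.2),

$$\tfrac12\|u-u_d\|_{L^2}^2\ge\tfrac12\|\bar u-u_d\|_{L^2}^2+\tfrac14\|u-\bar u\|_{L^2}^2$$

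for all feasible $u$ with $\|u-\bar u\|_\infty\le R$. If the feasible set is bounded, a large $R$ covers all of it. After scaling, either version of (c) thus provides an integrable solution $\mu$ of (2.2)–(2.3) with $a=a_\sigma$. By (2.2) and Lemma 3.2(d), the function $f=\sum_i\gamma_i\mu_i$ satisfies

$$\beta\,\mathcal Gf=a_\sigma\ \text{ a.e. on }I,\qquad|f|\le C|\beta\,\mathcal Gf-a_\sigma|\ \text{ a.e. on }\Omega\setminus P. \tag{6.8}$$

The substitution $y\mapsto-y$ preserves the assumptions and the multipliers, and it exchanges $(P_+,I_+)$ with $(P_-,I_-)$. In each of the following two cases we may therefore work with $P_+$.

*(ii) The case where $|P|=0$ and $\Omega\setminus P$ is connected.* Take a probability measure $\sigma$ on $P_+$ with $\beta U\sigma\in L^\infty(I_+)$. There are domains $D\Subset\Omega\setminus P$ with $|\Omega\setminus D|$ arbitrarily small. We can thus arrange that $|I\cap D|>0$, that $|D|\ge|\Omega|/2$, and that $\delta:=\omega(\Omega\setminus D)\le\delta_0$ is as small as we wish. Since $U\sigma$ is bounded on $D$, Lemma 6.1 applies with

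$$W=\{\beta\ne0\}\setminus(I_+\cup D).$$

Let $f$ satisfy (6.8), and put $q=\mathcal Gf-q_0=\mathcal G(f-f_0-\sigma)$. On $D$, the measure $f_0+\sigma$ vanishes and $a_\sigma=\beta q_0$. Hence $|f|\le C|q|$ on $D$ and $q=0$ on $I\cap D$. By Lemma 2.4,

$$f=0,\qquad\mathcal Gf=q_0\qquad\text{a.e. in }D.$$

The first identity, (6.1) and (6.8) give

$$\|f\|_{L^1}\le C\int_{\Omega\setminus D}(U|f|+U\sigma)\,dx\le C\delta\,(\|f\|_{L^1}+1).$$

The second identity, (6.1) and the positive lower bound of $g$ give

$$\tfrac12|\Omega|\le C\int_Dq_0\,dx=C\int_D\mathcal Gf\,dx\le C\|f\|_{L^1}.$$

The constants in these two estimates do not depend on $D$. For small $\delta$, the estimates contradict each other.

*(iii) The case where $|P|>0$ or $\Omega\setminus P$ is disconnected: choice of a set $Z$.* We construct $Z\subset\Omega$ such that the Borel set

$$X=\{x\in P\cap\Omega:\ Z\text{ has positive upper density at }x\}$$

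satisfies $\mathcal H^{N-1}(X)>0$.

If $|I\cap P|>0$, take $Z=I$. Then $X$ even has positive Lebesgue measure.

Otherwise, let $Z$ be a component of $\Omega\setminus P$ with $|I\cap Z|>0$. In the present case $|\Omega\setminus Z|>0$. The essential boundary of $Z$ in $\Omega$ consists of the points at which both $Z$ and its complement have positive upper density. It lies in $\partial Z\cap\Omega\subset P$, hence in $X$. If it were $\mathcal H^{N-1}$-null, then $Z$ would have perimeter zero in $\Omega$, by Federer's criterion and the structure theorem [11, Sections 5.7, 5.8, 5.11]. Then $1_Z$ would be a.e. constant on the connected set $\Omega$, which is false.

With either choice of $Z$, let $\sigma$ be a probability measure on $P_+$ with bounded potential. Lemma 6.1 applies with $W=\emptyset$ and $a_\sigma=\beta\,\mathcal G\sigma$. The function $f$ from (6.8) then satisfies

$$\mathcal Gf=\mathcal G\sigma\quad\text{a.e. on }Z. \tag{6.9}$$

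This is immediate for $Z=I$, and it follows from Lemma 2.4 if $Z$ is a component.

*(iv) Conclusion in the second case.* We may assume that $\mathcal H^{N-1}(X\cap P_+)>0$. Every Borel set of positive $\mathcal H^{N-3/2}$-measure contains a compact set $K$ with

$$0<\mathcal H^{N-3/2}(K)<\infty,$$

and every such $K$ carries a probability measure $\sigma_K$ satisfying (6.5) [16, Theorems 8.13 and 8.8].

Choose a maximal disjoint family of such sets $K\subset X\cap P_+$. Each of them is $\mathcal H^{N-1}$-null. If the family were countable, the complement of its union in $X\cap P_+$ would be a Borel set of positive $\mathcal H^{N-1}$-measure, and it would contain a further such set. So the family is uncountable.

For each $K$, take $f_K\in L^1(\Omega)$ satisfying (6.9) with $\sigma=\sigma_K$. For $K\ne K'$, Lemma 6.2 gives

$$2=\|\sigma_K-\sigma_{K'}\|\le2\|f_K-f_{K'}\|_{L^1}.$$

This contradicts the separability of $L^1(\Omega)$. □

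*Remark.* The theorem concerns all objectives at once. A particular objective may still have bounded multipliers when (C) fails.

## 7. Applications to bottleneck and Lavrentiev constraints

**Bottleneck constraints.** Write (1.4) as $-u\le0$, $u\le c+\gamma y$, $u\le e$. Then (A3) holds, $P_-=\emptyset$, and

$$P_+=\bigcap_{t>0}\operatorname{supp}\{c+\gamma\bar y<t\gamma\},\qquad I_+=\{\beta>0,\ \bar u<\min(e,c+\gamma\bar y)\}.$$

The hypothesis of [18, Theorem 6.4] is

$$c+\gamma\bar y-\gamma\,G'(\bar u)\bar u\ge\varepsilon,\qquad e\ge\varepsilon \tag{7.1}$$

for some $\varepsilon>0$. Since $G'(\bar u)\bar u\ge0$, it implies $c+\gamma\bar y\ge\varepsilon$ and hence $P=\emptyset$. It also gives (4.1) with $h=-\bar u$. That theorem is therefore a special case of Theorem 5.1(c). By Theorem 5.1(b), condition (C) alone suffices unless $\bar u=\min(e,c+\gamma\bar y)$ a.e. on $\{\beta>0\}$.

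*Example 7.1 (contact along a segment or a surface).* Let $\Omega=(-1,1)^3$, $A=-\Delta+1$, $d\equiv2$, $b=0$, $\beta=\gamma=1$ and $e=3$. Put $v=x_1^2+x_2^2$. Divide $\Omega$ into three wedges around the $x_3$-axis, and let $\bar u$ equal $0$, $v/2$ and $v$ on them. Then $\bar y\le0$, and we set $c=v-\bar y\ge0$.

The control $\bar u$ is feasible and $c+\bar y=v$. Thus $P_+$ is the segment on the axis, and $I$ is the second wedge. Condition (3.2) holds, so every objective locally minimized by $\bar u$ has bounded multipliers. Both (7.1) and the separation condition of [19] fail.

If we take $v=x_1^2$ instead, then $P_+$ is a square and has positive capacity. By Theorem 6.3, $\bar u$ is then the unique global minimizer of a quadratic objective that has no integrable multipliers.

The next two examples show that neither direction of Theorem 6.3 survives without the assumption $|I|>0$.

*Example 7.2.* Let $A=-\Delta+1$, $d=\exp y$, $b=0$, $\beta=c=1$ and $\gamma=e=2$. Integrating (1.2) and using $u\le1+2y$ gives $\int_\Omega(\exp y-1-y)\,dx\le0$. The only feasible pair is therefore $\bar y=0$, $\bar u=1$, and $P=\emptyset$. For $J=\int_\Omega u\,dx$, equation (2.3) reads $1+\mu_2=2\,\mathcal G\mu_2$. Since $\mathcal G1=1/2$, integration shows that it has no solution, although (C) holds.

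*Example 7.3.* Let $A=-\Delta+2$, $d=b=c=0$, $\beta=\gamma=e=1$ and $\bar u=0$. Then $P_+=\bar\Omega$ and (C) fails. Nevertheless, $\mu_2=2\|a\|_\infty$, $\mu_1=a+\mu_2/2$ and $\mu_3=0$ are bounded multipliers for every $a$.

**Two-sided Lavrentiev constraints.** Finally, let $\beta=1$ and $\lambda>0$, and consider

$$u_a\le u\le u_b,\qquad y_a\le\lambda u+y\le y_b, \tag{7.2}$$

where the bounds are continuous and satisfy $u_a<u_b$ and $y_a<y_b$ on $\bar\Omega$.

**THEOREM 7.4.** *Assume (A1) and (A2). Let $\bar u$ be feasible for (1.2), (7.2), with all four inequalities strict on a common set of positive measure. Bounded multipliers exist for every objective locally minimized by $\bar u$ if and only if the following three conditions hold.*

(a) *The sets $\{\bar y=y_a-\lambda u_b\}$ and $\{\bar y=y_b-\lambda u_a\}$ in $\bar\Omega$ have capacity zero.*

(b) *No point of the first set has a neighborhood on which $\bar u=u_b$ a.e.*

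(c) *No point of the second set has a neighborhood on which $\bar u=u_a$ a.e.*

*Proof.* Divide the mixed constraints by $\lambda$ to obtain the form (1.3). Assumption (A3) holds with $u_0=u_a$ and $y_0=(y_a+y_b)/2-\lambda u_a$. Only two opposite pairs have $\gamma_{ij}\neq0$, and by continuity they give

$$P_+=\{\bar y=y_a-\lambda u_b\},\qquad P_-=\{\bar y=y_b-\lambda u_a\}.$$

Near $P_+$ we have $\lambda\bar u+\bar y\le\lambda u_b+\bar y<y_b$, so $I_+$ coincides there with $\{\bar u<u_b\}$. Likewise, $I_-$ coincides with $\{\bar u>u_a\}$ near $P_-$. Hence (a)–(c) are equivalent to (3.2), and Theorem 6.3 applies. □

## REFERENCES

[1] N. Arada and J.-P. Raymond, *Optimal control problems with mixed control-state constraints*, SIAM J. Control Optim., 39 (2000), pp. 1391–1407.

[2] J. A. Becerril and K. L. Cortez, *Nondegeneracy conditions for control problems with nonregular mixed constraints*, arXiv:2608.13834, 2026.

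[3] M. Bergounioux and F. Tröltzsch, *Optimal control of semilinear parabolic equations with state-constraints of bottleneck type*, ESAIM Control Optim. Calc. Var., 4 (1999), pp. 595–608.

[4] J. F. Bonnans and E. Casas, *Optimal control of semilinear multistate systems with state constraints*, SIAM J. Control Optim., 27 (1989), pp. 446–455.

[5] H. Brezis and A. C. Ponce, *Kato's inequality when Δu is a measure*, C. R. Math. Acad. Sci. Paris, 338 (2004), pp. 599–604.

[6] E. Casas, M. Mateos, and B. Vexler, *New regularity results and improved error estimates for optimal control problems with state constraints*, ESAIM Control Optim. Calc. Var., 20 (2014), pp. 803–822.

[7] E. Casas and F. Tröltzsch, *Sparse optimal control for a semilinear heat equation with mixed control-state constraints – regularity of Lagrange multipliers*, ESAIM Control Optim. Calc. Var., 27 (2021), article 2.

[8] D. G. de Figueiredo and J.-P. Gossez, *Strict monotonicity of eigenvalues and unique continuation*, Comm. Partial Differential Equations, 17 (1992), pp. 339–346.

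[9] A. V. Dmitruk and N. P. Osmolovskii, *Local minimum principle for an optimal control problem with a nonregular mixed constraint*, SIAM J. Control Optim., 60 (2022), pp. 1919–1941.

[10] A. F. M. ter Elst and M. F. Wong, *Hölder kernel estimates for Robin operators and Dirichlet-to-Neumann operators*, J. Evol. Equ., 20 (2020); arXiv:1910.07431.

[11] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*, CRC Press, Boca Raton, 1992.

[12] F. J. Gould and J. W. Tolle, *A necessary and sufficient qualification for constrained optimization*, SIAM J. Appl. Math., 20 (1971), pp. 164–172.

[13] L. Hörmander, *Uniqueness theorems for second order elliptic differential equations*, Comm. Partial Differential Equations, 8 (1983), pp. 21–64.

[14] H. Khanh and B. T. Kien, *Regularity of multipliers and second-order optimality conditions of KKT-type for semilinear parabolic control problems*, arXiv:2309.01368, 2023.

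[15] E. Malinnikova and S. Vessella, *Quantitative uniqueness for elliptic equations with singular lower order terms*, Math. Ann., 353 (2012), pp. 1157–1181.

[16] P. Mattila, *Geometry of Sets and Measures in Euclidean Spaces*, Cambridge University Press, Cambridge, 1995.

[17] V. H. Nhu, N. Q. Tuan, N. B. Giang, and N. T. T. Huong, *Lipschitz continuity of solutions and corresponding multipliers to distributed and boundary semilinear elliptic optimal control problems with mixed pointwise control-state constraints*, arXiv:2105.09857, 2021.

[18] A. Rösch and F. Tröltzsch, *Existence of regular Lagrange multipliers for a nonlinear elliptic optimal control problem with pointwise control-state constraints*, SIAM J. Control Optim., 45 (2006), pp. 548–564.

[19] A. Rösch and F. Tröltzsch, *On regularity of solutions and Lagrange multipliers of optimal control problems for semilinear equations with mixed pointwise control-state constraints*, SIAM J. Control Optim., 46 (2007), pp. 1098–1115.

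[20] F. Tröltzsch, *Regular Lagrange multipliers for control problems with mixed pointwise control-state constraints*, SIAM J. Optim., 15 (2005), pp. 616–634.

[21] F. Tröltzsch, *Optimal Control of Partial Differential Equations: Theory, Methods and Applications*, American Mathematical Society, Providence, 2010.

[22] B. Vexler, *Optimal control of nonmonotone semilinear elliptic equations with possibly singular linearizations*, arXiv:2611.36641, 2026.

[23] W. P. Ziemer, *Weakly Differentiable Functions*, Springer, New York, 1989.

[24] J. Zowe and S. Kurcyusz, *Regularity and stability for the mathematical programming problem in Banach spaces*, Appl. Math. Optim., 5 (1979), pp. 49–62.
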